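\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cS}{\mathcal S}
\newcommand{\srf}{\mathrm{SRF}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Instance optimality of a weighted Prony method]{On the instance optimality of a weighted Prony method for resolvable exponential sums on the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a sum of $n$ undamped exponentials, with $n$ known, from $N$ consecutive samples whose noise is bounded in $\ell^2$. For each individual signal, our benchmark is the min-max error of each node over the signals that can produce the same data. Let $\gamma$ be the sum of these errors, each divided by the smaller of $1/N$ and the distance to the nearest node. Suppose that $\gamma$ is below an absolute constant. We prove that Prony's method, with a conjugate-symmetric polynomial and a weight found by one semidefinite program, returns nodes on the unit circle and attains the benchmark within a factor $1+O(\gamma)$ for every node, and within a factor $2$ for every amplitude. The constants do not depend on $n$, $N$, the node geometry or the amplitudes. For uniformly bounded noise and small $n^2\gamma$, one further step gives the factor $1+O(n^2\gamma)$ for the nodes. For fixed $n$, $N\ge2n$ and random phases, we determine the order of the optimal errors for every geometry. At clustered nodes it is smaller than the small-noise error of the classical Prony method, ESPRIT and the matrix pencil method by a power of the super-resolution factor.
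\end{abstract}

\keywords{Prony's method; super-resolution; instance optimality; semidefinite programming; Cram\'er--Rao bound}
\maketitle

\section{Introduction}

Suppose that we observe the noisy samples
\begin{equation}\label{eq:model}
y_k=\sum_{j=1}^n\alpha_jx_j^k+e_k,\qquad x_j=e^{i\theta_j},\qquad k=0,\dots,N-1,
\end{equation}
and wish to recover the nodes $\theta_j$ and the complex amplitudes $\alpha_j$. This is the basic problem of line spectral estimation. When some nodes are much closer to each other than $1/N$, it is called super-resolution (SR).

Optimality in SR usually refers to the worst case over a class of clustered signals, up to constants that depend on the class. The rates were found in \cite{BGY}, using an exhaustive search. Katz, Diab and Batenkov \cite{KDB} proved that Prony's method (PM) attains them when $N=2n$, and singled out reconstruction with the best possible accuracy as an open question. They also made the observation from which we start. The nodes computed by PM leave the unit circle, and pushing them back can ruin the amplitudes, because it destroys cancellations between the node errors. Their optimality result therefore comes at the price of ignoring the constraint $|x_j|=1$.

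We show that this constraint can be imposed without losing the cancellations. Doing so gives a tractable method that is optimal for each resolvable signal separately, including the leading constant.

\subsection{Main contributions}
Fix a signal and a noise bound $\|e\|_2\le\epsilon$. Let $\Lambda_j^\theta$ be the min-max error for $\theta_j$ over the signals that can be confused with the given one. This is the error of an estimator that has unlimited computing power and is told the clean samples to within $2\epsilon$. Let $d_j$ be the distance from $\theta_j$ to its nearest neighbour, capped at $1/N$. We call the signal \emph{resolvable} if $\gamma=\sum_j\Lambda^\theta_j/d_j$ is below an absolute constant.

\begin{enumerate}
\item For a resolvable signal, $\Lambda_j^\theta=(1+O(\gamma))\kappa_j\epsilon$, where $\kappa_j$ is the condition number of the linearized problem (Theorem~\ref{thm:info}).
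\item For a resolvable signal, a weighted PM, which is given only $y$, $n$ and $\epsilon$, returns nodes on the circle with errors at most $(1+O(\gamma))\Lambda_j^\theta$. Its amplitude errors are at most twice the corresponding min-max errors (Theorem~\ref{thm:alg}). This is our main result.
\item For $N\ge2n$ we compute $\kappa_j$ for every geometry, up to factors depending on $n$, both for the worst phases and, with any fixed probability below one, for random phases (Theorem~\ref{thm:kappa}). For a cluster of $\ell$ nodes, random phases lower the exponent of the super-resolution factor from $2\ell-2$ to $\lceil3\ell/2\rceil-2$.
\end{enumerate}
In (1) and (2) all constants are absolute. We assume no cluster structure and no bound on the amplitudes, and $N$ may be smaller than $2n$. Theorems~\ref{thm:unif} and~\ref{thm:gauss} give sharp constants for the nodes under uniformly bounded and Gaussian noise, with stronger smallness assumptions.

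\subsection{Scope of the results}
Since $\gamma$ is a sum, resolvability can be up to $O(n)$ times more demanding than asking that each node be located to within a fixed fraction of $d_j$. We prove nothing about signals in which some nodes are unresolved. The method needs one semidefinite program, which is solvable in polynomial time but costs more than a singular value decomposition. Its other steps are an eigenvalue problem, root finding and linear least squares, which we treat as exact. We do not study rounding errors.

\subsection{Organization of the paper}
Section~\ref{sec:background} defines the benchmark and reviews earlier work. Section~\ref{sec:main} states the algorithm and the main theorems. They are proved in Sections~\ref{sec:prelim}--\ref{sec:kappa}. Section~\ref{sec:noise} treats other noise models. Three technical proofs are in the appendix.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $|\theta-\theta'|$ is the distance in $\R/2\pi\mathbb Z$. The letters $c,C$ and the constants in $O(\cdot)$ are positive and absolute, and may change from line to line. The constants in $\asymp$ and $\lesssim$ depend only on $n$, unless stated otherwise.

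A polynomial $G$ of degree less than $N$ is identified with its coefficient vector, and $g[G]=\sum_kg_kG_k$ for $g\in\C^N$. The noise norm $\|\cdot\|$ is $\ell^2$ or $\ell^\infty$, distances in $\C^N$ refer to it, and $\|\cdot\|_*$ is its dual. We assume $N>n$. The letter $P$ always denotes a nonzero complex polynomial of degree less than $N-n$.

\section{Super-resolution and Prony's method on the circle}\label{sec:background}

\subsection{Optimal super-resolution of a given signal}
A \emph{signal} is a list $\mu=(\alpha_j,\theta_j)_{j\in[n]}$, and $f_\mu\in\C^N$ is its vector of clean samples. The true signal $\mu$ has distinct nodes, and we put $f=f_\mu$. A competing signal $\mu'$ may have repeated nodes or zero amplitudes. We denote by $\theta_j'$ its node nearest to $\theta_j$, and by $\alpha'_j$ the amplitude of that node. Ties are broken by a fixed rule.

\begin{defn}[Local min-max errors]\label{def:minmax}
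For $\epsilon>0$ let $F(\mu,\epsilon)=\{\mu':\|f_{\mu'}-f\|\le2\epsilon\}$, and put
\[
\Lambda^\theta_j(\mu,\epsilon)=\inf_{\tilde\theta}\ \sup_{\mu'\in F(\mu,\epsilon)}\ \sup_{\|e\|\le\epsilon}\ |\tilde\theta(f_{\mu'}+e)-\theta_j'|.
\]
The infimum is over all functions $\tilde\theta$ of the data, which may depend on $\mu$, $\epsilon$ and $j$. The error $\Lambda_j^\alpha(\mu,\epsilon)$ is defined in the same way, with $\alpha_j'$ in place of $\theta_j'$.
\end{defn}

This is the min-max error of \cite{BGY,KDB}, taken over the signals that can produce the same data as $\mu$. Such localization is standard in statistics, where it is expressed through moduli of continuity \cite{DL}.

Let $V\subset\C^N$ be the complex span of the vectors $(x_j^k)_k$. The derivative of $f$ when the nodes move in the direction $r$ is
\[
Ar=\Bigl(\sum_jik\,\alpha_jr_jx_j^k\Bigr)_{k=0}^{N-1}.
\]

\begin{defn}[Condition numbers]\label{def:kappa}
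Put
\[
\kappa_j=\sup\{|r_j|:r\in\R^n,\ \dist(Ar,V)\le1\}\in(0,\infty],\qquad
d_j=\min\Bigl\{\frac1N,\ \min_{l\ne j}|\theta_j-\theta_l|\Bigr\},
\]
\[
K=\sum_j\frac{\kappa_j}{d_j},\qquad \eta=K\epsilon,\qquad \gamma=\sum_j\frac{\Lambda_j^\theta(\mu,\epsilon)}{d_j}.
\]
The number $\kappa_j^{\C}$ is defined like $\kappa_j$, with $r\in\C^n$. It is the condition number when the nodes are free to leave the circle.
\end{defn}

For the $\ell^2$ norm, $\sigma^2\kappa_j^2/2$ is the Cram\'er--Rao bound for $\theta_j$ in complex white noise of variance $\sigma^2$ \cite{SN}. Its behaviour for close nodes, and its comparison with the separation as a criterion for resolution, were studied in \cite{Lee,Smith}. The condition $\eta\le c$ is a criterion of this type.

We recall what is known for clusters. Let $\delta$ be the minimal separation and $\srf=(N\delta)^{-1}$, and suppose that $|e_k|\le\epsilon_0$ and that the amplitudes are of order one. For one cluster of $\ell$ nodes among otherwise separated nodes, the min-max error of a cluster node has order $N^{-1}\srf^{2\ell-2}\epsilon_0$ when $\epsilon_0\lesssim\srf^{1-2\ell}$ \cite{BGY}. The corresponding bounds hold for PM with several clusters and $N=2n$ \cite{KDB}, and for its decimated version when all nodes form one generic cluster \cite{DPM}. ESPRIT was analysed in \cite{LLF}, and Huang and Liu \cite{HL} recently proved that it attains this order for well separated clusters, with $\ell$ the largest cluster size. These bounds cover the worst choice of phases. For two nodes, He, Liu and Wang \cite{HLW} showed that other phases allow better resolution.

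\subsection{Weighted Prony methods}
If $q$ has degree $n$ and vanishes at $x_1,\dots,x_n$, then $f[Pq]=0$ for every $P$. For $N=2n$, PM solves the same linear equations with $y$ in place of $f$, and takes the roots of the solution. To use the circle, we restrict $q$ to
\[
\cS=\{q:\deg q\le n,\ e^{-in\theta/2}q(e^{i\theta})\in\R\text{ for all real }\theta\}.
\]
This real vector space has a basis $b_0,\dots,b_n$ formed by the nonzero polynomials among $z^k+z^{n-k}$ and $i(z^k-z^{n-k})$, $0\le k\le n/2$. Any $n$ points $e^{i\theta_j}$ are the roots of an element of $\cS$, namely $e^{in\theta/2}\prod_j\sin\frac{\theta-\theta_j}2$.

Let $q$ have degree $n$ and distinct roots, and let $V_q$ be the span of the corresponding exponential vectors. The polynomials annihilating $V_q$ are the multiples of $q$, so by duality
\begin{equation}\label{eq:dual}
\dist(g,V_q)=\sup_P\frac{|g[Pq]|}{\|Pq\|_*},\qquad g\in\C^N.
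\end{equation}
Thus the right weight for Prony's equations is the form $P\mapsto\|Pq\|_2^2$, which depends on the unknown. This weight and the restriction to $\cS$ are classical \cite{BM,KSS,SS}. In those works the weight is taken from a previous estimate of $q$. We obtain it from a convex problem. A different semidefinite relaxation of structured least squares is known to be exact at sufficiently small noise \cite{Cif}.

\subsection{The cost of leaving the circle}
PM, and the standard forms of ESPRIT and the matrix pencil method, are exact on noiseless sums with complex nodes. This alone limits their accuracy.

\begin{prop}\label{prop:complex}
Let $N\ge2n$ and let all $\alpha_j$ be nonzero. Suppose that a method returns the exact nodes of every noiseless sum whose complex parameters are close to those of $\mu$. Then its largest error in $\arg x_j$ over $\|e\|_2\le\epsilon$ is at least $(1-o(1))\kappa_j^{\C}\epsilon$ as $\epsilon\to0$.
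\end{prop}

\begin{proof}
Choose $r,w\in\C^n$ with $r_j=\kappa_j^{\C}$ and $\|Ar+\sum_lw_l(x_l^k)_k\|_2=1$. For small $t>0$, the sum with parameters $(\alpha+tw,\theta+tr)$ has samples at distance $t+O(t^2)$ from $f$. The method returns its $j$th node, whose argument is $\theta_j+t\kappa_j^{\C}$.
\end{proof}

Radial projection does not change the arguments, so it cannot remove this loss. The proposition does not apply to forward--backward variants such as unitary ESPRIT.

\section{Main results}\label{sec:main}

Let $T_a$ be the $N\times(N-n)$ matrix of the map $P\mapsto Pb_a$.

\begin{alg}[Prony's method on the circle]\label{alg}
The input is $y$, $n$ and a bound $\epsilon>0$ on $\|e\|_2$.
\begin{enumerate}
\item Find any real symmetric $(n+1)\times(n+1)$ matrix $X$ with
\begin{equation}\label{eq:sdp}
X\succeq0,\qquad \operatorname{tr}X=1,\qquad \sum_{a,b}X_{ab}\,T_a^*\bigl(4\epsilon^2I-\bar yy^{\top}\bigr)T_b\succeq0 ,
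\end{equation}
and put $W=\sum_{a,b}X_{ab}T_a^*T_b$.
\item Let $\hat q$ minimize $\Psi(q)/\|q\|_2$ over $\cS\setminus\{0\}$, where $\Psi(q)^2=\sup_P|y[Pq]|^2/(P^*WP)$.
\item Compute the roots $\hat x_j$ of $\hat q$.
\item Fit the amplitudes $\hat\alpha_j$ to $y$ by linear least squares, and return the resulting sum $\hat\mu$.
\end{enumerate}
\end{alg}

The matrix $W$ is positive definite. If $H=(y_{k+l})$ is the $(N-n)\times(n+1)$ Hankel matrix of the data, then $\Psi(q)^2=(Hq)^\top W^{-1}\overline{Hq}$. Step 2 is therefore a real symmetric eigenvalue problem.

The first theorem identifies the benchmark.

\begin{thm}\label{thm:info}
Let the norm be $\ell^2$ or $\ell^\infty$. There is an absolute constant $c$ such that, if $\eta\le c$ or $\gamma\le c$, then $\gamma/2\le\eta\le2\gamma$ and
\[
\Lambda_j^\theta(\mu,\epsilon)=(1+O(\eta))\,\kappa_j\epsilon\qquad\text{for all }j\in[n].
\]
\end{thm}

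The second theorem says that the algorithm attains it.

\begin{thm}\label{thm:alg}
Let the norm be $\ell^2$. There are absolute constants $c,C$ with the following property. Suppose that $\gamma\le c$ and $\|y-f_\mu\|_2\le\epsilon$. Then \eqref{eq:sdp} is feasible, and for rational input a solution can be found in polynomial time. For any solution, the roots in Step 3 are distinct points $e^{i\hat\theta_j}$ of the unit circle. After relabelling,
\[
|\hat\theta_j-\theta_j|\le(1+C\gamma)\,\Lambda_j^\theta(\mu,\epsilon),\qquad
|\hat\alpha_j-\alpha_j|\le2\,\Lambda_j^\alpha(\mu,\epsilon)\qquad\text{for all }j\in[n],
\]
and $\|f_{\hat\mu}-f_\mu\|_2\le(1+C\gamma)\epsilon$.
\end{thm}

The third theorem makes the errors explicit. Put $\Delta_{jl}=\min\{1,N|\theta_j-\theta_l|\}$, and let $\Delta_j^{(1)}\le\dots\le\Delta_j^{(n-1)}$ be the numbers $\Delta_{jl}$, $l\ne j$, in increasing order.

\begin{thm}\label{thm:kappa}
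Let the norm be $\ell^2$, let $N\ge2n$, and let all $\alpha_j$ be nonzero.
\begin{enumerate}
\item We have
\[
\kappa_j\le\kappa_j^{\C}\asymp\frac1{|\alpha_j|N^{3/2}}\prod_{k=1}^{n-1}\bigl(\Delta_j^{(k)}\bigr)^{-2}.
\]
Moreover, $\kappa_j=\kappa_j^{\C}$ if all the numbers $\alpha_le^{i(N-1)\theta_l/2}$ are real.
\item Fix the nodes, the moduli $|\alpha_l|$ and $\beta\in(0,1)$. Let the phases of the $\alpha_l$ be independent and uniform. With probability at least $1-\beta$,
\[
\kappa_j\asymp\kappa_j^{\C}\prod_{k\ \mathrm{odd}}\Delta_j^{(k)}\qquad\text{for all }j\in[n],
\]
with constants depending only on $n$ and $\beta$.
\end{enumerate}
\end{thm}

For the worst phases every neighbour of a node is counted twice in its condition number. For random phases the first, third, fifth, \dots\ nearest neighbours are counted only once.

\begin{remark}
Consider any number of clusters at mutual distance $\gtrsim1/N$, with internal distances of order $\delta\le1/N$ and amplitudes of order one. Let $N\ge2n$ and $|e_k|\le\epsilon_0$, and take $\epsilon=\sqrt N\epsilon_0$. Let $\ell_*$ be the largest cluster size. For a node in a cluster of size $\ell$, Algorithm~\ref{alg} has the following guarantees.
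\[
\begin{array}{l|l|l}
&\text{admissible noise}&\text{node error}\\\hline
\text{all phases}&\epsilon_0\lesssim\srf^{1-2\ell_*}&\lesssim N^{-1}\srf^{2\ell-2}\epsilon_0\\
\text{random phases}&\epsilon_0\lesssim\srf^{1-\lceil3\ell_*/2\rceil}&\lesssim N^{-1}\srf^{\lceil3\ell/2\rceil-2}\epsilon_0
\end{array}
\]
The first row gives the rates of \cite{BGY,KDB} at every bandwidth. For two nodes, the threshold in the second row agrees with \cite{HLW}. For random phases and small noise, the methods of Proposition~\ref{prop:complex} lose a factor of order at least $\srf^{\lfloor\ell/2\rfloor}$.
\end{remark}

\begin{remark}
For $N=2n$, the output $\hat\mu$ is also what the classical PM returns on the data $f_{\hat\mu}$, which lie within $2\epsilon$ of $f_\mu$. Under the hypotheses of \cite{KDB}, it therefore obeys the amplitude bounds proved there, although its nodes are on the circle.
\end{remark}

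\subsection{Proof outline}
A Taylor expansion of $f_\mu$ in the nodes has an additive remainder, quadratic in the node errors. For fixed $N$ and a cluster with the worst phases, it is guaranteed to be below the noise only when $\epsilon\lesssim\delta^{4\ell-4}$. We avoid this remainder by a change of coordinates.

Let $p$ be the true Prony polynomial. We describe a candidate $q\in\cS$ by the coefficients $r$ in the partial fraction expansion of $q/p$. These are essentially the Weierstrass corrections of polynomial root finding, and the same kind of parametrization is used in vector fitting \cite{GS}. For $g=f$, the numerator in \eqref{eq:dual} is \emph{exactly} the linearized residual at $r$. The denominator changes only by a factor $1+O(N\|r\|_1)$, however the nodes are arranged. The linearization error is thus multiplicative, and Theorem~\ref{thm:info} follows.

A solution of \eqref{eq:sdp} is a mixture of candidates. The same two facts apply to mixtures, and they force $W$ to be the ideal weight up to scaling and a factor $1+O(\eta)$. One weighted step then gives Theorem~\ref{thm:alg}. For Theorem~\ref{thm:kappa} we average the determinant of the Fisher matrix over the phases, which leads to a two-colouring problem for the nodes.

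\section{Preliminary results}\label{sec:prelim}

Let $p\in\cS$ have the roots $x_1,\dots,x_n$ and $\|p\|_2=1$, so that $V=V_p$. For $r\in\R^n$ put
\[
\phi_j(z)=\frac i2\,\frac{z+x_j}{z-x_j},\qquad \phi_r=\sum_jr_j\phi_j,\qquad \|r\|_d=\sum_j\frac{|r_j|}{d_j}.
\]
On the circle, $\phi_j(e^{i\theta})=\frac12\cot\frac{\theta-\theta_j}2$ is real, so $p\phi_j\in\cS$. Evaluation at the nodes shows that $p,p\phi_1,\dots,p\phi_n$ are independent. Hence every $q\in\cS$ has a unique representation
\begin{equation}\label{eq:coord}
q=p\,(s-\phi_r),\qquad s\in\R,\quad r\in\R^n .
\end{equation}

\begin{lem}\label{lem:key}
For every $P$ and $j$ we have $\|Pp\phi_j\|_*\le\frac N2\|Pp\|_*$. For $q$ as in \eqref{eq:coord},
\begin{equation}\label{eq:key}
f[Pq]=-(Ar)[Pp],\qquad \|Pq-sPp\|_*\le\tfrac12\|r\|_d\,\|Pp\|_* .
\end{equation}
\end{lem}

\begin{proof}
Put $G=Pp$. Since $G(x_j)=0$, the $k$th coefficient of $G/(z-x_j)$ equals both $\sum_{m>k}x_j^{m-k-1}G_m$ and $-\sum_{m\le k}x_j^{m-k-1}G_m$. Therefore
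\[
(G\phi_j)_k=\frac i2\sum_{m=0}^{N-1}\operatorname{sgn}(m-k)\,x_j^{m-k}G_m .
\]
The absolute row and column sums of this matrix are less than $N/2$. This bounds its norm on $\ell^1$ and on $\ell^2$. As $N\le1/d_j$, the inequality in \eqref{eq:key} follows.

Next, $f[G]=0$. The polynomial $G\phi_j$ vanishes at $x_l$ for $l\ne j$, and takes the value $ix_jG'(x_j)$ at $x_j$. Thus $f[G\phi_r]=\sum_j\alpha_jr_j\,ix_jG'(x_j)=(Ar)[G]$.
\end{proof}

\begin{lem}\label{lem:roots}
If $\rho=\|r\|_d\le1/10$, then $p(1-\phi_r)$ has $n$ distinct roots $e^{i(\theta_j+t_j)}$, where the $t_j$ are real, $|t_j|\le2|r_j|$ and $t_j=(1+O(\rho))r_j$.
\end{lem}

\begin{proof}
If $r_j=0$, take $t_j=0$. Otherwise let $t$ lie between $0$ and $2r_j$, so that $|t|\le2\rho d_j\le d_j/5$. For $l\neq j$ we have $|\theta_j+t-\theta_l|\ge\frac45|\theta_j-\theta_l|\ge\frac45d_l$. Hence
\[
h(t)=\sum_{l\ne j}\frac{r_l}2\cot\frac{\theta_j+t-\theta_l}2\quad\text{satisfies}\quad|h(t)|\le\tfrac54\rho\le\tfrac18 .
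\]
Every solution of $2\tan(t/2)(1-h(t))=r_j$ gives a root. The left side vanishes at $t=0$, and at $t=2r_j$ it has the sign of $r_j$ and modulus at least $\frac74|r_j|$. So a solution $t_j$ exists, and the equation gives $t_j=(1+O(\rho))r_j$. The $n$ roots lie on disjoint arcs.
\end{proof}

When $K<\infty$, Definition~\ref{def:kappa} gives
\begin{equation}\label{eq:K}
|r_j|\le\kappa_j\dist(Ar,V),\qquad \|r\|_d\le K\dist(Ar,V).
\end{equation}
By the Hahn--Banach theorem there is then a real-linear functional $L_j$ on $\C^N$, of norm $\kappa_j$, with $L_j|_V=0$ and $L_j(Ar)=r_j$. Since $V$ is a complex subspace, it has the form
\begin{equation}\label{eq:L}
L_j(g)=\re g[P_jp],\qquad \|P_jp\|_*=\kappa_j .
\end{equation}

\section{Proof of Theorem \ref{thm:info}}\label{sec:info}

In this section the norm is $\ell^2$ or $\ell^\infty$. Part (1) of the next proposition does not assume that the nodes of $\mu'$ are near those of $\mu$.

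\begin{prop}\label{prop:lin}
\begin{enumerate}
\item Let $\eta\le c$ and $\|f_{\mu'}-f\|\le\epsilon$. Then $\theta_1',\dots,\theta'_n$ are distinct, $|\theta'_j-\theta_j|\le4\eta d_j$, and
\[
|\theta_j'-\theta_j-L_j(f_{\mu'}-f)|\le C\eta\,\kappa_j\epsilon .
\]
\item Let $\|r\|_d\le1/10$. There is a signal $\mu^r$, whose nodes are those of Lemma~\ref{lem:roots}, with
\[
\|f_{\mu^r}-f\|\le(1+\|r\|_d)\dist(Ar,V).
\]
\end{enumerate}
\end{prop}

\begin{proof}
(1) Put $g=f_{\mu'}-f$, and let $q=p(s-\phi_r)\neq0$ have the $n$ nodes of $\mu'$ as its roots. By \eqref{eq:key},
\[
0=f_{\mu'}[Pq]=(sg-Ar)[Pp]+g[Pq-sPp].
\]
Together with \eqref{eq:dual}, \eqref{eq:key} and \eqref{eq:K}, this gives
\[
\dist(Ar-sg,V)\le\tfrac\epsilon2\|r\|_d\le\tfrac\eta2\dist(Ar,V).
\]
If $s=0$, this forces $r=0$ and $q=0$. So we may scale $q$ to have $s=1$. Then $\dist(Ar,V)\le2\epsilon$, whence $|r_j|\le2\kappa_j\epsilon$ and $\|r\|_d\le2\eta$. Moreover,
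\[
|r_j-L_j(g)|\le\kappa_j\dist(Ar-g,V)\le\eta\kappa_j\epsilon .
\]
Lemma~\ref{lem:roots} completes the proof.

(2) Let $q=p(1-\phi_r)$. By \eqref{eq:dual} and \eqref{eq:key}, $\dist(f,V_q)\le\dist(Ar,V)/(1-\frac12\|r\|_d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
First let $\eta\le c_0$, where $c_0$ is a small absolute constant. Consider the estimator $\tilde\theta(y)=\theta_j+L_j(y-f)$. Let $y=f_{\mu'}+e$ with $\mu'\in F(\mu,\epsilon)$. By Proposition~\ref{prop:lin}(1) at level $2\epsilon$, the error is at most
\[
|L_j(e)|+C\eta\kappa_j\epsilon\le(1+C\eta)\kappa_j\epsilon .
\]

For the lower bound, choose $r$ with $\dist(Ar,V)=(1-\eta)\epsilon$ and $r_j=(1-\eta)\kappa_j\epsilon$. Then $\|r\|_d\le\eta$. By Proposition~\ref{prop:lin}(2), both $\mu^r$ and $\mu^{-r}$ can produce the data $f$. Their $j$th nodes differ by $2(1+O(\eta))\kappa_j\epsilon$, and any estimator errs by half of this on one of them. This proves the formula for $\Lambda^\theta_j$. Summing over $j$ gives $\gamma/2\le\eta\le2\gamma$.

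It remains to show that $\eta>c_0$ implies $\gamma\ge c_0/2$; the theorem then holds with $c=c_0/3$. If $K<\infty$, apply the first part at the level $c_0/K<\epsilon$, and use that $\Lambda_j^\theta$ is nondecreasing in $\epsilon$. If $K=\infty$, there is an $r$ with $Ar\in V$ and $\|r\|_d=c_0$. Then $\mu^r$ and $\mu^{-r}$ both have the samples $f$, so $\Lambda_j^\theta\ge|r_j|/2$ for all $j$.
\end{proof}

We also record that the linearization is stable under a change of base point.

\begin{lem}\label{lem:stable}
Let $\eta\le c$ and $\|f_{\mu'}-f\|\le\epsilon$, and let $\kappa_j'$ and $L_j'$ be the quantities associated with $\mu'$. Then
\[
\kappa_j'\le(1+C\eta)\kappa_j,\qquad |\theta_j'+L_j'(f-f_{\mu'})-\theta_j|\le C\eta\,\kappa_j\epsilon .
\]
\end{lem}

\begin{proof}
Every signal in $F(\mu',\epsilon)$ has samples within $3\epsilon$ of $f$, so Proposition~\ref{prop:lin}(1) applies to it at that level. In particular $d_j'=(1+O(\eta))d_j$, and the labellings relative to $\mu$ and $\mu'$ agree. The estimator $\theta_j+L_j(y-f)$ shows, as above, that $\Lambda_j^\theta(\mu',\epsilon)\le(1+C\eta)\kappa_j\epsilon$. Hence the value of $\gamma$ at $\mu'$ is at most $2\eta$, and Theorem~\ref{thm:info} at $\mu'$ gives the first claim. The second is Proposition~\ref{prop:lin}(1) with $\mu$ and $\mu'$ exchanged.
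\end{proof}

\section{Proof of Theorem \ref{thm:alg}}\label{sec:alg}

Here all norms of vectors in $\C^N$ are Euclidean, and $y=f+e$ with $\|e\|\le\epsilon$. By Theorem~\ref{thm:info}, $\eta\le2\gamma$ is small.

\subsection{The weight}
Write a positive semidefinite $X$ as $\sum_\nu u_\nu u_\nu^\top$, and let $q_\nu\in\cS$ have the coordinates $u_\nu$ in the basis $(b_a)$. Then $P^*WP=\sum_\nu\|Pq_\nu\|^2$, and the last condition in \eqref{eq:sdp} reads
\begin{equation}\label{eq:mix}
\sum_\nu|y[Pq_\nu]|^2\le4\epsilon^2\sum_\nu\|Pq_\nu\|^2\qquad\text{for all }P .
\end{equation}
A single multiple of $p$ satisfies \eqref{eq:mix}, because $y[Pp]=e[Pp]$. So the program is feasible. Its running time is treated in Appendix~\ref{app:sdp}.

\begin{lem}\label{lem:weight}
For every solution of \eqref{eq:sdp} there is an $s_*>0$ such that
\[
\bigl|(P^*WP)^{1/2}-s_*\|Pp\|\bigr|\le3\eta\,s_*\|Pp\|\qquad\text{for all }P .
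\]
\end{lem}

\begin{proof}
Write $q_\nu=p(s_\nu-\sum_jr_{\nu j}\phi_j)$, and put
\[
s_*=\Bigl(\sum_\nu s_\nu^2\Bigr)^{1/2},\qquad R_j=\Bigl(\sum_\nu r_{\nu j}^2\Bigr)^{1/2},\qquad \rho=\sum_j\frac{R_j}{d_j}.
\]
The triangle inequality for the stacked vector $(Pq_\nu)_\nu$ and Lemma~\ref{lem:key} give
\begin{equation}\label{eq:stack}
\bigl|(P^*WP)^{1/2}-s_*\|Pp\|\bigr|\le\sum_jR_j\|Pp\phi_j\|\le\tfrac\rho2\|Pp\| .
\end{equation}
Since $|e[Pq_\nu]|\le\epsilon\|Pq_\nu\|$, inequality \eqref{eq:mix} implies
\[
\Bigl(\sum_\nu|f[Pq_\nu]|^2\Bigr)^{1/2}\le3\epsilon\,(P^*WP)^{1/2}.
\]
Take $P=P_j$ from \eqref{eq:L}. By \eqref{eq:key}, $\re f[P_jq_\nu]=-r_{\nu j}$. Hence
\[
R_j\le3\epsilon\kappa_j\,(s_*+\rho/2).
\]
Dividing by $d_j$ and summing, we get $\rho\le3\eta(s_*+\rho/2)$, so $\rho\le6\eta s_*$. As $X\neq0$, it follows that $s_*>0$. Now use \eqref{eq:stack}.
\end{proof}

Scaling $W$ does not affect Step 2, so we assume $s_*=1$ from now on.

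\subsection{The nodes}
Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $J=\Pi A$, so that $\|Jr\|=\dist(Ar,V)$. Every complex-linear functional of $P$ has the form $g[Pp]$ for a unique $g\in V^\perp$, and $\|g\|=\sup_P|g[Pp]|/\|Pp\|$. Define
\[
\|g\|_W=\sup_P\frac{|g[Pp]|}{(P^*WP)^{1/2}} .
\]
This is a Hilbert norm on $V^\perp$. By Lemma~\ref{lem:weight} and polarization,
\begin{equation}\label{eq:inner}
\langle g,g'\rangle_W=\langle g,g'\rangle+O(\eta)\|g\|\|g'\| .
\end{equation}

Let $Er\in V^\perp$ represent the functional $P\mapsto e[Pp\phi_r]$. The map $E$ is real-linear. By \eqref{eq:key} and \eqref{eq:K},
\begin{equation}\label{eq:E}
\|Er\|\le\tfrac\eta2\|Jr\|,\qquad \epsilon\|p\phi_r\|\le\tfrac\eta2\|Jr\|,\qquad
\Psi\bigl(p(s-\phi_r)\bigr)=\|s\Pi e-(J+E)r\|_W .
\end{equation}

Write $\hat q=p(s-\phi_{\hat r})$ and $\lambda=\Psi(\hat q)/\|\hat q\|$. Comparison with $p$ gives $\lambda\le\|\Pi e\|_W\le2\epsilon$. Thus $\Psi(\hat q)\le2\epsilon|s|+\eta\|J\hat r\|$. From \eqref{eq:inner} and \eqref{eq:E} we obtain
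\[
\|J\hat r\|\le C\epsilon|s|+C\eta\|J\hat r\| .
\]
Therefore $s\ne0$. After scaling $\hat q$ to have $s=1$,
\[
\|J\hat r\|\le C\epsilon,\qquad \|\hat r\|_d\le C\eta,\qquad \|\hat q\|\le2 .
\]

To obtain the sharp constant, note that the function
\[
r\mapsto\|\Pi e-(J+E)r\|_W^2-\lambda^2\|p(1-\phi_r)\|^2
\]
is nonnegative and vanishes at $\hat r$. Its derivative at $\hat r$ in the direction $\hat r$ is zero, that is,
\[
\re\langle\Pi e-(J+E)\hat r,\ (J+E)\hat r\rangle_W=\lambda^2\re\langle\hat q,p\phi_{\hat r}\rangle .
\]
By \eqref{eq:E} the right side is $O(\eta\epsilon)\|J\hat r\|$. By \eqref{eq:inner} and \eqref{eq:E} the left side is $\re\langle\Pi e-J\hat r,J\hat r\rangle+O(\eta\epsilon)\|J\hat r\|$. Hence
\begin{equation}\label{eq:sharp}
\|J\hat r\|\le\|\Pi e\|+C\eta\epsilon .
\end{equation}
By \eqref{eq:K}, $|\hat r_j|\le(1+C\eta)\kappa_j\epsilon$. Lemma~\ref{lem:roots} shows that the roots of $\hat q$ are distinct, lie on the circle, and satisfy $|\hat\theta_j-\theta_j|\le(1+C\eta)\kappa_j\epsilon$. Theorem~\ref{thm:info} turns this into the stated bound.

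\subsection{The amplitudes}
Let $\hat\Pi$ be the orthogonal projection onto $V_{\hat q}^\perp$. Step 4 gives $f_{\hat\mu}-f=(I-\hat\Pi)e-\hat\Pi f$. The two terms are orthogonal, so
\[
\|f_{\hat\mu}-f\|^2=\|e\|^2-\|\hat\Pi e\|^2+\|\hat\Pi f\|^2 .
\]
Proposition~\ref{prop:lin}(2) and \eqref{eq:sharp} give $\|\hat\Pi f\|\le\|\Pi e\|+C\eta\epsilon$. Since $\|P\hat q-Pp\|\le C\eta\|Pp\|$, formula \eqref{eq:dual} gives $\|\hat\Pi e\|\ge\|\Pi e\|-C\eta\epsilon$. Consequently $\|f_{\hat\mu}-f\|\le(1+C\eta)\epsilon$.

In particular $\hat\mu\in F(\mu,\epsilon)$, and both $\mu$ and $\hat\mu$ can produce the data $(f+f_{\hat\mu})/2$. On one of them, any estimator of the $j$th amplitude errs by at least $|\hat\alpha_j-\alpha_j|/2$. Thus $|\hat\alpha_j-\alpha_j|\le2\Lambda_j^\alpha(\mu,\epsilon)$, and Theorem~\ref{thm:alg} is proved. \qed

\section{Proof of Theorem \ref{thm:kappa}}\label{sec:kappa}

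We need an estimate for Gram determinants. Closely related estimates for clustered Vandermonde matrices appear in \cite{BDGY}.

\begin{lem}\label{lem:gram}
For $N\ge m$ and distinct $\theta_1,\dots,\theta_m$, the Gram determinant of the vectors $(e^{ik\theta_l})_{k=0}^{N-1}$ is $\asymp N^m\prod_{l<l'}\Delta_{ll'}^2$, with constants depending only on $m$.
\end{lem}

\begin{proof}
This is proved in Appendix~\ref{app:gram}.
\end{proof}

Choose real representatives of the nodes. Put $v(\theta)=(e^{i(k-(N-1)/2)\theta})_k$ and $a_l=\alpha_le^{i(N-1)\theta_l/2}=|\alpha_l|e^{i\psi_l}$. Then $\Pi Ar=\sum_la_lr_l\,\Pi v'(\theta_l)$. Let $B$ be the Gram matrix of the vectors $\Pi v'(\theta_l)$. Reversing the entries of $v(\theta)$ or $v'(\theta)$ conjugates them. All inner products between such vectors are therefore real, and so is $B$.

For $S\subset[n]$ let $B_S$ be the principal submatrix, and put
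\[
\Delta(S)=\prod_{l<l',\ l,l'\in S}\Delta_{ll'},\qquad \pi_l=\prod_{l'\ne l}\Delta_{ll'} .
\]
The number $\det B_S$ is the Gram determinant of all the $v(\theta_l)$ together with the $v'(\theta_l)$, $l\in S$, divided by that of the $v(\theta_l)$ alone. Apply Lemma~\ref{lem:gram} with the extra nodes $\theta_l+h$, $l\in S$, divide by $h^{2|S|}$, and let $h\to0$. This gives
\begin{equation}\label{eq:BS}
\det B_S\asymp N^{3|S|}\,\Delta(S)^2\prod_{l\in S}\pi_l^2 .
\end{equation}

Write $I_j=[n]\setminus\{j\}$ and $\Gamma_{ll'}=\cos(\psi_l-\psi_{l'})B_{ll'}$. By Definition~\ref{def:kappa} and Cramer's rule,
\begin{equation}\label{eq:ratio}
|\alpha_j|^2(\kappa_j^{\C})^2=\frac{\det B_{I_j}}{\det B}\asymp N^{-3}\pi_j^{-4},\qquad
|\alpha_j|^2\kappa_j^2=\frac{\det\Gamma_{I_j}}{\det\Gamma}.
\end{equation}
Clearly $\kappa_j\le\kappa_j^{\C}$. If the $a_l$ are real, $\Gamma$ is obtained from $B$ by conjugation with a diagonal sign matrix, and equality holds. This proves part (1).

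\subsection{Averaging over the phases}
We have $\Gamma=\frac12(DBD^*+D^*BD)$ with $D=\operatorname{diag}(e^{i\psi_l})$. For $I\subset[n]$, expand $\det\Gamma_I$ into products of a minor of the first summand and the complementary minor of the second. The term with rows $S$ and columns $S'$ carries the phase $\exp(2i\sum_{l\in S}\psi_l-2i\sum_{l\in S'}\psi_l)$. Only the terms with $S=S'$ survive averaging. By \eqref{eq:BS},
\[
\mathbb E\det\Gamma_I=2^{-|I|}\sum_{S\subset I}\det B_S\det B_{I\setminus S}\asymp N^{3|I|}M(I)^2\prod_{l\in I}\pi_l^2,
\qquad M(I)=\max_{S\subset I}\Delta(S)\Delta(I\setminus S).
\]

The ratio $\det\Gamma_I/\mathbb E\det\Gamma_I$ is a nonnegative trigonometric polynomial in $\psi$, of mean one and of degree at most two in each variable. Such polynomials form a compact set, and each vanishes only on a null set. Hence they are uniformly bounded, and the probability that one of them is below $t$ tends to zero uniformly as $t\to0$. Apply this to $I=[n],I_1,\dots,I_n$. With probability at least $1-\beta$, and with constants depending on $n$ and $\beta$, \eqref{eq:ratio} gives
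\begin{equation}\label{eq:M}
\kappa_j\asymp\frac1{|\alpha_j|N^{3/2}\pi_j}\cdot\frac{M(I_j)}{M([n])}\qquad\text{for all }j .
\end{equation}

\subsection{The colouring problem}
Let $u_{ll'}$ be the minimum, over all chains from $l$ to $l'$ in $[n]$, of the largest step measured by the metric $\Delta$. Then $u$ is an ultrametric and $\Delta/n\le u\le\Delta$. Up to constants we may therefore compute $M$ with $u$ in place of $\Delta$.

For $0<t<1$, the relation $u_{ll'}\le t$ splits $[n]$ into classes, and $\log(1/u_{ll'})=\int_0^1\mathbf 1[u_{ll'}\le t]\,dt/t$. Regard $S\subset I$ as a two-colouring of $I$. A class with $m$ elements in $I$ contains at least
\[
\chi(m)=\binom{\lceil m/2\rceil}2+\binom{\lfloor m/2\rfloor}2
\]
pairs of equal colour. Any two classes, at any levels, are nested or disjoint. So $I$ can be ordered in such a way that every class meets it in an interval, and the alternating colouring attains the minimum in all classes at once. Thus
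\[
\log\frac1{M(I)}=\int_0^1\ \sum_{\text{classes }Q\text{ at level }t}\chi(|Q\cap I|)\,\frac{dt}t .
\]

Removing $j$ changes only the term of its own class. If that class has $m$ elements, the change is $\chi(m)-\chi(m-1)=\lfloor(m-1)/2\rfloor$. This is the number of even $k$ for which the $k$th nearest neighbour of $j$ is within $u$-distance $t$. Integrating, we obtain
\[
\frac{M([n])}{M(I_j)}\asymp\prod_{k\ \mathrm{even}}\Delta_j^{(k)} .
\]
Part (2) now follows from \eqref{eq:ratio} and \eqref{eq:M}. \qed

\section{Other noise models}\label{sec:noise}

Given the output $\hat\mu$ of Algorithm~\ref{alg}, let $\hat L_j$ be the functional \eqref{eq:L} at $\hat\mu$, in the norm that suits the noise. For $\ell^2$ it is found by linear algebra. For $\ell^\infty$ it is found by minimizing an $\ell^1$ norm under linear constraints. The classical one-step correction is
\begin{equation}\label{eq:onestep}
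\tilde\theta_j=\hat\theta_j+\hat L_j(y-f_{\hat\mu}).
\end{equation}
If $\|f_{\hat\mu}-f\|\le\epsilon_1$ and $K\epsilon_1\le c$, Lemma~\ref{lem:stable} gives, for any $y$,
\begin{equation}\label{eq:onestep2}
\tilde\theta_j-\theta_j=\hat L_j(y-f)+O(\kappa_jK\epsilon_1^2),\qquad \|\hat L_j\|\le(1+CK\epsilon_1)\kappa_j .
\end{equation}

\subsection{Uniformly bounded noise}
We use the discrete form of a known Nikolskii-type inequality; see \cite{Erd} for the continuous form.

\begin{lem}\label{lem:nik}
If $g\in\C^N$ is a sum of $m$ undamped exponentials, or a limit of such sums, then $\|g\|_\infty\le Cm\|g\|_2/\sqrt N$.
\end{lem}

\begin{proof}
This is proved in Appendix~\ref{app:nik}.
\end{proof}

\begin{thm}\label{thm:unif}
Let the norm be $\ell^\infty$, let $\gamma\le c/n^2$, and let $\|y-f_\mu\|_\infty\le\epsilon$. Run Algorithm~\ref{alg} with the bound $\sqrt N\epsilon$, and apply \eqref{eq:onestep}. Then
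\[
|\tilde\theta_j-\theta_j|\le(1+Cn^2\gamma)\,\Lambda_j^\theta(\mu,\epsilon)\qquad\text{for all }j\in[n].
\]
\end{thm}

\begin{proof}
Each vector in $Ar+V$ is a limit of sums of $2n$ undamped exponentials. By Lemma~\ref{lem:nik}, the $\ell^2$ condition numbers are at most $Cn\kappa_j/\sqrt N$. The $\ell^2$ value of $\eta$ at level $\sqrt N\epsilon$ is therefore at most $Cn\gamma$. Theorems~\ref{thm:info} and~\ref{thm:alg} give $\|f_{\hat\mu}-f\|_2\le2\sqrt N\epsilon$. By Lemma~\ref{lem:nik} again, \eqref{eq:onestep2} holds with $\epsilon_1=Cn\epsilon$. Hence $|\tilde\theta_j-\theta_j|\le(1+Cn^2\eta)\kappa_j\epsilon$, and Theorem~\ref{thm:info} finishes the proof.
\end{proof}

\subsection{Gaussian noise}
Let the $e_k$ be independent circular complex Gaussians of known variance $\sigma^2$, and use the $\ell^2$ norm. Say that a denoiser has \emph{quality} $(b,\beta)$, $b\ge1$, if for every signal and every known noise level $\sigma'$ it recovers $f$ within $b\sigma'$ with probability at least $1-\beta$. The identity map has quality $(2\sqrt N,e^{-N})$. Ostrovskii \cite{Ost} gives a tractable denoiser with
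\[
b^2=O\bigl((n\log(eN)+\log(1/\beta))\log^2(en)\log(eN/n)\bigr).
\]

\begin{thm}\label{thm:gauss}
Fix $0<\tau\le1$ and a denoiser of quality $(b,\beta)$, and suppose that $\zeta=b^2\sigma K/\tau^2\le c$. One call to the denoiser, followed by Algorithm~\ref{alg} and \eqref{eq:onestep}, gives a randomized estimator such that, outside an event of probability at most $\beta$,
\[
|\tilde\theta_j-\theta_j|\le\frac{\sigma\kappa_j}{\sqrt2}\Bigl((1+\tau^2+C\zeta)|Z_j|+C\zeta\Bigr)\qquad\text{for all }j\in[n],
\]
where each $Z_j$ is a standard normal variable.
\end{thm}

The factor $\sigma\kappa_j/\sqrt2$ is the square root of the Cram\'er--Rao bound.

\begin{proof}
We use the standard splitting of Gaussian data; see \cite{LDWR}. Let $\xi$ be an independent copy of $e$. The vectors $y^{(1)}=y+\xi/\tau$ and $y^{(2)}=y-\tau\xi$ are independent. Denoise $y^{(1)}$, and run Algorithm~\ref{alg} on the result with $\epsilon=2b\sigma/\tau$. Here $K\epsilon\le2\zeta$. With probability at least $1-\beta$ we therefore get $\|f_{\hat\mu}-f\|_2\le2\epsilon$.

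Apply \eqref{eq:onestep} to $y^{(2)}$. With $\epsilon_1=2\epsilon$, the remainder in \eqref{eq:onestep2} is $O(\zeta\sigma\kappa_j)$. Conditionally on $y^{(1)}$, the main term is a centred normal variable of variance $\|\hat L_j\|^2\sigma^2(1+\tau^2)/2$, and $\|\hat L_j\|\le(1+C\zeta)\kappa_j$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDGY} D.~Batenkov, B.~Diederichs, G.~Goldman and Y.~Yomdin, The spectral properties of Vandermonde matrices with clustered nodes, \emph{Linear Algebra Appl.} 609 (2021).
\bibitem{BGY} D.~Batenkov, G.~Goldman and Y.~Yomdin, Super-resolution of near-colliding point sources, \emph{Inf. Inference} 10 (2021).
\bibitem{BM} Y.~Bresler and A.~Macovski, Exact maximum likelihood parameter estimation of superimposed exponential signals in noise, \emph{IEEE Trans. Acoust. Speech Signal Process.} 34 (1986).
\bibitem{Cif} D.~Cifuentes, A convex relaxation to compute the nearest structured rank deficient matrix, \emph{SIAM J. Matrix Anal. Appl.} 42 (2021).
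\bibitem{DL} D.~L.~Donoho and R.~C.~Liu, Geometrizing rates of convergence, II, \emph{Ann. Statist.} 19 (1991).
\bibitem{Erd} T.~Erd\'elyi, Inequalities for exponential sums, \emph{Sb. Math.} 208 (2017).
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{GS} B.~Gustavsen and A.~Semlyen, Rational approximation of frequency domain responses by vector fitting, \emph{IEEE Trans. Power Delivery} 14 (1999).
\bibitem{Hal} G.~Hal\'asz, On the first and second main theorem in Tur\'an's theory of power sums, in \emph{Studies in Pure Mathematics}, Birkh\"auser, 1983.
\bibitem{HLW} X.~He, P.~Liu and J.~Wang, Two-point resolution in spectral super-resolution, arXiv:2605.04601.
\bibitem{HL} W.~Huang and P.~Liu, Stability analysis of single- and multi-snapshot ESPRIT, arXiv:2611.13633.
\bibitem{DPM} R.~Katz, N.~Diab and D.~Batenkov, Decimated Prony's method for stable super-resolution, arXiv:2210.13329.
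\bibitem{KDB} R.~Katz, N.~Diab and D.~Batenkov, On the accuracy of Prony's method for recovery of exponential sums with closely spaced exponents, arXiv:2302.05883.
\bibitem{KSS} R.~Kumaresan, L.~L.~Scharf and A.~K.~Shaw, An algorithm for pole-zero modeling and spectral analysis, \emph{IEEE Trans. Acoust. Speech Signal Process.} 34 (1986).
\bibitem{Lee} H.~B.~Lee, The Cram\'er--Rao bound on frequency estimates of signals closely spaced in frequency, \emph{IEEE Trans. Signal Process.} 40 (1992).
\bibitem{LDWR} J.~Leiner, B.~Duan, L.~Wasserman and A.~Ramdas, Data fission: splitting a single data point, \emph{J. Amer. Statist. Assoc.} 120 (2025).
\bibitem{LLF} W.~Li, W.~Liao and A.~Fannjiang, Super-resolution limit of the ESPRIT algorithm, \emph{IEEE Trans. Inform. Theory} 66 (2020).
\bibitem{Ost} D.~M.~Ostrovskii, Near-optimal and tractable estimation under shift-invariance, arXiv:2411.03383.
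\bibitem{Smith} S.~T.~Smith, Statistical resolution limits and the complexified Cram\'er--Rao bound, \emph{IEEE Trans. Signal Process.} 53 (2005).
\bibitem{SN} P.~Stoica and A.~Nehorai, MUSIC, maximum likelihood, and Cram\'er--Rao bound, \emph{IEEE Trans. Acoust. Speech Signal Process.} 37 (1989).
\bibitem{SS} P.~Stoica and K.~C.~Sharman, Maximum likelihood methods for direction-of-arrival estimation, \emph{IEEE Trans. Acoust. Speech Signal Process.} 38 (1990).
\end{thebibliography}

\appendix
\section{Technical proofs}

\subsection{The running time of Step 1}\label{app:sdp}
Let $\mathcal M(X)$ be the last matrix in \eqref{eq:sdp}. Rescale $p$ so that its coordinate vector $u$ in the basis $(b_a)$ is a unit vector; then $\|p\|_2\ge1$. The Mahler measure is multiplicative, and for a polynomial $G$ it lies between $2^{-\deg G}\|G\|_2$ and $\|G\|_2$. Hence $\|Pp\|_2\ge2^{-N}\|P\|_2$, and
\[
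P^*\mathcal M(uu^\top)P=4\epsilon^2\|Pp\|_2^2-|e[Pp]|^2\ge3\epsilon^24^{-N}\|P\|_2^2 .
\]
Since $\|T_a\|\le2$, we also have $\|\mathcal M(X)\|\le4(4\epsilon^2+\|y\|_2^2)\sum_{a,b}|X_{ab}|$.

Move from $uu^\top$ slightly towards $I/(n+1)$. The two bounds show that, within the hyperplane $\operatorname{tr}X=1$, the feasible set contains a ball of radius $2^{-CN}\epsilon^2/(\epsilon^2+\|y\|_2^2)$. The feasible set lies in the unit Frobenius ball. Semidefiniteness of a rational matrix can be tested exactly in polynomial time, with a separating vector when it fails. The ellipsoid method \cite{GLS} therefore finds an exactly feasible point in time polynomial in the bit length of $(y,\epsilon)$.

\subsection{Proof of Lemma \ref{lem:gram}}\label{app:gram}
It suffices to show that every sequence of configurations has a subsequence along which the ratio of the two sides stays away from $0$ and $\infty$. We may assume that $N$ is constant or tends to infinity.

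If $N$ is constant, use the Cauchy--Binet formula. Each maximal minor of $(x_l^k)$ is $\prod_{l<l'}(x_{l'}-x_l)$ times a fixed polynomial in the $x_l$, and this polynomial is $1$ for the first $m$ rows. Since $|x_l-x_{l'}|$ is comparable to $\Delta_{ll'}$, the claim follows.

If $N\to\infty$, we may assume that each $N|\theta_l-\theta_{l'}|$ is bounded or tends to infinity. This splits the nodes into groups. In each group write $\theta_l=\omega+w_l/N$, where $\omega$ is one of its nodes, and assume that the $w_l$ converge. Replace the vectors of each group by their successive divided differences in $w$. This divides the Gram determinant by $\prod|w_l-w_{l'}|^2$, the product being over pairs in a common group.

Now divide the Gram matrix by $N$. An entry between two groups has the form $N^{-1}\sum_ke^{ik(\omega-\omega')}h_N(k/N)$, with $h_N$ bounded in $C^1[0,1]$. By summation by parts it tends to zero. Each diagonal block converges to the Gram matrix in $L^2[0,1]$ of successive, possibly confluent, divided differences of $w\mapsto e^{iwt}$. These functions of $t$ are linearly independent, so the determinant has a positive finite limit. Finally, along the subsequence, $|w_l-w_{l'}|$ is comparable to $\Delta_{ll'}$ within a group, and eventually $\Delta_{ll'}=1$ between groups. \qed

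\subsection{Proof of Lemma \ref{lem:nik}}\label{app:nik}
By continuity we may assume that $g$ is a sum with nodes $z_1,\dots,z_m$ on the circle. If $N\le4m^2$, the claim follows from $\|g\|_\infty\le\|g\|_2$.

Otherwise put $M=\lfloor N/(2m)\rfloor\ge N/(4m)$. By a result of Hal\'asz \cite{Hal}, there is a polynomial $h$ of degree at most $M$ with $h(0)=1$, $h(1)=0$ and $|h|\le e^{2/M}$ on the unit circle. The polynomial $G(z)=\prod_lh(z/z_l)$ has degree at most $N/2$, vanishes at the nodes, and has $G_0=1$. Also $\|G\|_2^2\le e^{16m^2/N}\le1+Cm^2/N$.

For $k\le(N-1)/2$ we have $g[z^kG]=0$, so
\[
|g_k|=\Bigl|\sum_{l\ge1}G_lg_{k+l}\Bigr|\le Cm\|g\|_2/\sqrt N .
\]
Reversing the order of the samples gives the bound for the remaining $k$. \qed

\end{document}
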